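# Sharp Error Bounds for Randomized Inverse Problems with Arbitrary Forward Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wittmer, Krishnanunni, Nguyen and Bui-Thanh showed that many randomized inverse methods are sample average approximations of one stochastic program. They proved convergence to the maximum a posteriori (MAP) point for convex costs, and a finite-sample bound under Lipschitz well-posedness and subgaussian sampling. We show that the noise in the data makes these assumptions unnecessary, and we determine the worst-case error up to absolute constants. Let $m$ be the combined dimension of data and parameter, and let $N\gtrsim m$ be the number of samples. For every continuous forward map, the randomized solution is farther than $t$ from the MAP point with probability $O(m^{3/2}/(t\sqrt N))$, up to an exponentially small term. The probability is over the samples and the Gaussian errors in the data and prior mean, and only fourth moments of the samples are used. Smooth forward maps attain this bound. The excess MAP cost is of order $m^2/N$, as it is for linear problems. For Gaussian sketching of the misfit we prove sharp bounds in terms of a nonlinear effective dimension.

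**Keywords:** randomization, Bayesian inversion, sample average approximation, sketching, nonconvex optimization

## 1 Introduction

In a Bayesian inverse problem, a parameter $u\in\mathbb R^n$ is inferred from data $d\in\mathbb R^k$ through a parameter-to-observable map $F$, which often involves a partial differential equation. If the noise has law $\mathcal N(0,\Sigma)$ and the prior is $\mathcal N(u_0,\Gamma)$, the posterior density is proportional to $e^{-J}$, where

$$J(u)=\tfrac12\|d-F(u)\|_{\Sigma^{-1}}^2+\tfrac12\|u-u_0\|_{\Gamma^{-1}}^2. \tag{1}$$

A global minimizer $u^{\rm MAP}$ of $J$ is called a MAP point. Randomized methods sketch one or both terms of (1), or perturb $d$ and $u_0$. We ask how many samples they need in order to reproduce $u^{\rm MAP}$.

Wittmer et al. [1] placed these methods, including the randomized misfit approach of [2], in a common sample average approximation (SAA) framework. Their Theorem 1 gives almost sure convergence when almost every sampled cost is convex and twice continuously differentiable. Their Lemma 6 gives a finite-sample bound for subgaussian samples when the optimality system is Lipschitz well-posed. That bound contains the unknown Lipschitz constant and unspecified dimension-dependent constants. Both hypotheses on the problem can fail when $J$ has competing local minima.

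Sharp results are available for linear and convexly constrained least squares [3, 4, 5], and for ridge regression the sketch size is governed by the effective dimension [6]. General SAA theory allows heavy tails [7] and nonsmooth, nonconvex costs [8, 9]. However, the bounds on minimizers in [8, 9] assume a growth condition on the true cost, and so does the $1/N$ rate in [9]. The closest earlier work is by Mendelson and Williamson [10] and Mendelson [11]. They obtain fast rates for squared loss over nonconvex classes, with constants that deteriorate near targets having several best approximations. Uniformly over targets, the rate is no better than $N^{-1/2}$ [12]. In online learning, a random linear term is known to stabilize minimizers of nonconvex Lipschitz losses on bounded sets [13, 14].

An inverse problem already contains such a random term. Consider the usual model of observation and background errors,

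$$d=F(u^\dagger)+\Sigma^{1/2}g',\qquad u_0=u^\dagger+\Gamma^{1/2}g'', \tag{2}$$

where $u^\dagger$ is arbitrary and $g',g''$ are independent standard Gaussian vectors. Put $m=k+n$, and let $u_N$ be the SAA solution. *Our main contribution* is a finite-sample bound that assumes only continuity of $F$ (Theorem 5), together with a matching lower bound (Theorem 8). For example, with Gaussian samples, $k=18n$, $N\ge Cm$ and $t\le c\sqrt m$, they give

$$\sup_{F,\,u^\dagger}\ \mathbb P\big[\|u_N-u^{\rm MAP}\|_{\Gamma^{-1}}>t\big]\ \asymp\ \min\Big\{1,\frac{m^{3/2}}{t\sqrt N}\Big\}. \tag{3}$$

The upper bound holds for all $k$ and $n$. At fixed confidence, an error of $\alpha\sqrt m$ therefore costs of order $m^2/\alpha^2$ samples in the worst case, whereas $m/\alpha^2$ suffice for linear maps. The excess cost $J(u_N)-\min J$, in contrast, has the same worst-case order for linear and nonlinear maps. When only the misfit is randomized, $u_0$ may be deterministic, and for Gaussian sketches we obtain bounds in terms of an effective dimension (Theorem 7).

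The proofs use replace-one stability [15], Stein's identity [16], and the Gibbs smoothing familiar from spin glass theory. Averaging over noisy input is the viewpoint of smoothed analysis, and Proposition 2 is a continuous relative of the isolating lemma in [17]. The main new step controls the effect of reweighting one sample by the effect of translating the data.

## 2 A sample average analysis for arbitrary forward maps

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Superscripts index samples. The letters $C,c$ and the symbols $\lesssim,\asymp$ involve only positive absolute constants.

Let $\mathcal U\subset\mathbb R^n$ be nonempty and closed, and let $F:\mathcal U\to\mathbb R^k$ be continuous. All minimizations are over $\mathcal U$. The stochastic cost of [1] is

$$\tfrac12\big|\varepsilon^T(d+\sigma-F(u))\big|^2+\tfrac12\big|\lambda^T(u_0+\delta-u)\big|^2 .$$

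The four random vectors are independent and square integrable, with $\mathbb E\sigma=0$, $\mathbb E\delta=0$, $\mathbb E\varepsilon\varepsilon^T=\Sigma^{-1}$ and $\mathbb E\lambda\lambda^T=\Gamma^{-1}$. After whitening, the exact and sampled costs become

$$J(u;x)=\tfrac12|x-Y(u)|^2+\Psi(u),\qquad \hat J_N=\frac1N\sum_{i=1}^N\ell^i+\Psi,\qquad \ell^i(u)=\tfrac12\big|B^i(x+\zeta^i-Y(u))\big|^2 .$$

Here $x\in\mathbb R^m$, and the $(B^i,\zeta^i)$ are i.i.d. copies of an independent pair $(B,\zeta)$ with $\mathbb EB^TB=I$ and $\mathbb E\zeta=0$. We use two forms.

* **Full form.** Take $m=k+n$, $x=(\Sigma^{-1/2}d,\Gamma^{-1/2}u_0)$, $Y(u)=(\Sigma^{-1/2}F(u),\Gamma^{-1/2}u)$ and $\Psi=0$. The samples are $B=\operatorname{diag}(\varepsilon^T\Sigma^{1/2},\lambda^T\Gamma^{1/2})$ and $\zeta=(\Sigma^{-1/2}\sigma,\Gamma^{-1/2}\delta)$. A randomization is switched off by replacing its block of $B$ by $I$, or its block of $\zeta$ by $0$.
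* **Misfit form.** If the prior is not randomized, we may keep only the first blocks. Then $m=k$ and $\Psi(u)=\frac12\|u-u_0\|^2_{\Gamma^{-1}}$.

In both forms $\Psi\ge0$, and $|Y|^2+\Psi$ is continuous with compact sublevel sets.

The second SAA in [1], denoted $\tilde J_N$, replaces every $\zeta^i$ by the sample mean $\bar\zeta$. Let $\hat u_N$ and $\tilde u_N$ be measurably chosen global minimizers of the two costs. They exist whenever

$$A_N:=\frac1N\sum_{i=1}^N(B^i)^TB^i$$

is positive definite, and they are defined arbitrarily when no minimizer exists. We write $(J_N,u_N)$ for either choice, and put

$$r(u)=x-Y(u),\qquad \mathcal E(u)=J(u;x)-\min J(\cdot\,;x),\qquad \Delta_N=|Y(u_N)-Y(u^{\rm MAP})|.$$

In the full form, $\Delta_N\ge\|u_N-u^{\rm MAP}\|_{\Gamma^{-1}}$. In the misfit form, $\Delta_N$ is the error in the predicted data.

### 2.1 Asymptotic convergence analysis

An elementary argument removes convexity and differentiability from [1, Theorem 1].

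**Theorem 1 (Asymptotic convergence).** *For every $x$, almost surely, $\operatorname{dist}(u_N,\arg\min J)\to0$. In particular, $u_N\to u^{\rm MAP}$ if the MAP point is unique.*

*Proof.* Fix a MAP point and write $r^*=r(u^{\rm MAP})$ and $h=Y(u_N)-Y(u^{\rm MAP})$. Let $z_N=(A_N-I)r^*+b_N$, where $b_N=\frac1N\sum_i(B^i)^TB^i\zeta^i$ for $\hat J_N$ and $b_N=A_N\bar\zeta$ for $\tilde J_N$. By the strong law, $A_N\to I$ and $z_N\to0$. Expanding $J_N(u_N)\le J_N(u^{\rm MAP})$ gives

$$\mathcal E(u_N)\le z_N^Th+\tfrac12h^T(I-A_N)h. \tag{4}$$

Since $|h|^2\le4\mathcal E(u_N)+8\min J$, it follows that $\mathcal E(u_N)\to0$. The claim follows because $J$ is continuous with compact sublevel sets. ∎

For fixed data there is no rate that is uniform in $F$. To see this, take $\mathcal U=\{\pm1\}$, $u_0=0$, $d=0$, $\Sigma=I$, $F(1)=(1,0)$ and $F(-1)=(0,1+N^{-1/2})$. A Gaussian sketch of the misfit selects the wrong point with probability bounded away from zero as $N\to\infty$. For this reason we now take the noise in the data into account.

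### 2.2 Non-asymptotic error analysis

Assume that

$$x=x_0+\rho g,\qquad \mathbb E|Bv|^4\le K|v|^4\ \text{ for all }v,\qquad \tau^4:=\mathbb E|\zeta|^4<\infty. \tag{5}$$

Here $x_0$ is arbitrary, $\rho>0$, and $g\sim\mathcal N(0,I_m)$ is independent of the samples. Necessarily $K\ge1$. Let $u_\circ$ minimize $J(\cdot\,;x_0)$, and set

$$V=J(u_\circ;x_0),\qquad R^2=2V+\rho^2m+\tau^2,\qquad D=\frac{R\sqrt m}{\rho}\ge m .$$

In the full form, model (2) has $\rho=1$ and $V=0$. Positive $V$ allows for model error.

We also need a measure of the size of the range of $Y$. With the convention $0/0=0$, define

$$y(u)=Y(u)-x_0,\qquad a(u)=\sqrt{2J(u;x_0)},\qquad [v]=\sup_{u}\frac{|v^Ty(u)|}{a(u)},\qquad \omega^2=\mathbb E\big([g]^2\big).$$

Since $|y|\le a$, the seminorm $[\cdot]$ satisfies $[v]\le|v|$. Hence $\omega^2\le m$.

**Proposition 2 (Quadratic growth for most data).** *Let $\mathcal X_s$ be the set of $x$ for which some $u^*$ satisfies*

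$$J(u;x)-J(u^*;x)\ge\tfrac s2|Y(u)-Y(u^*)|^2\quad\text{for all }u\in\mathcal U .$$

*For every $s>0$, we have $\mathbb P[x\notin\mathcal X_s]\lesssim sD_0$, where $D_0=(1+\omega)(1+\omega+\sqrt V/\rho)\lesssim D$. In particular, $Y(u^{\rm MAP})$ is almost surely unique.*

*Proof.* The set $\mathcal X_s$ is closed by compactness of sublevel sets. Since $D_0\ge1$, we may assume $s\le1/2$. For $z\in\mathbb R^m$, choose measurably a minimizer $u_z$ of

$$f_z(u)=\tfrac{1-s}2|y(u)|^2+\Psi(u)-(z-x_0)^Ty(u).$$

Put $y_z=y(u_z)$ and $T(z)=z+sy_z$. Up to a term independent of $u$,

$$J(u;T(z))=f_z(u)+\tfrac s2|y(u)-y_z|^2 ,$$

so $T(z)\in\mathcal X_s$.

Adding the optimality inequalities at $z$ and $z'$ gives $(z-z')^T(y_z-y_{z'})\ge0$. Thus $|T(z)-T(z')|\ge|z-z'|$. The inverse of $T$ is therefore 1-Lipschitz and does not increase Lebesgue measure. If $\pi$ is the density of $x$, then

$$\mathbb P[x\in\mathcal X_s]\ge\int\pi(T(z))\,dz=\mathbb E\exp\Big(-\frac{s\,g^Ty_x}\rho-\frac{s^2|y_x|^2}{2\rho^2}\Big).$$

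The inequality $f_x(u_x)\le f_x(u_\circ)$ implies $a(u_x)^2/4\le V+\rho[g]\big(a(u_x)+\sqrt{2V}\big)$. Hence $a(u_x)\lesssim\sqrt V+\rho[g]$. Using $e^{-t}\ge1-t$, $|g^Ty_x|\le[g]a(u_x)$ and $|y_x|\le a(u_x)$, we obtain $\mathbb P[x\notin\mathcal X_s]\lesssim sD_0+(sD_0)^2$. The square can be dropped because a probability is at most one. ∎

Minimizers can jump, so we smooth them. For finite $\mathcal U$, a cost $H$ and $\beta>0$, define the Gibbs average

$$\langle f\rangle=\frac{\sum_uf(u)e^{-\beta H(u)}}{\sum_ue^{-\beta H(u)}} .$$

The symbols $\operatorname{Var}$ and $\operatorname{Cov}$ always refer to this average. The variance of a matrix is the sum of the variances of its entries. Since $t^2e^{-\beta t}\le\beta^{-2}$ for $t\ge0$,

$$\langle(H-\min H)^2\rangle\le\#\mathcal U/\beta^2. \tag{6}$$

**Proposition 3 (A variance bound uniform in $\beta$).** *Let $\mathcal U$ be finite and fix the samples. Let $H=\sum_ip_i\ell^i+\Psi$ with $p_i\ge0$ and $A=\sum_ip_i(B^i)^TB^i\succ0$. For any fixed matrix $B$ and vector $\zeta$, put*

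$$w(u)=B(r(u)+\zeta),\qquad Q=BA^{-1}B^T,\qquad \mathcal V(w)=\operatorname{tr}\operatorname{Cov}(|w|^2w,w).$$

*Then $\operatorname{Var}(|w|^2)$ and $\operatorname{Var}(ww^T)$ are both at most $4\mathcal V(w)$, and*

$$\beta\,\mathbb E_g\mathcal V(w)=\mathbb E_g\big\langle|w|^2\operatorname{tr}Q+2w^TQw-\rho^{-1}|w|^2\,w^TBA^{-1}g\big\rangle. \tag{7}$$

*Proof.* For any vectors $w,w'$,

$$(|w|^2w-|w'|^2w')^T(w-w')=\tfrac12(|w|^2+|w'|^2)|w-w'|^2+\tfrac12(|w|^2-|w'|^2)^2 .$$

Both $(|w|^2-|w'|^2)^2$ and $\|ww^T-w'w'^T\|_F^2$ are at most $2(|w|^2+|w'|^2)|w-w'|^2$. Averaging over two independent Gibbs draws proves the variance bounds.

Next, $\nabla_xH(u)$ equals $-AY(u)$ plus a term independent of $u$. Therefore $\nabla_x\langle f\rangle=\langle\nabla_xf\rangle+\beta A\operatorname{Cov}(Y,f)$. Since $w+BY$ does not depend on $u$, the vector field $X(x)=A^{-1}B^T\langle|w|^2w\rangle$ satisfies

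$$\operatorname{div}X=\langle|w|^2\operatorname{tr}Q+2w^TQw\rangle-\beta\mathcal V(w).$$

The field and its derivatives grow at most polynomially. Gaussian integration by parts gives $\mathbb E_g\operatorname{div}X=\rho^{-1}\mathbb E_g\,g^TX$, which is (7). ∎

**Proposition 4 (Reduction to finite sets).** *Let $\mathcal U_j\ni u_\circ$ be increasing finite subsets of $\mathcal U$ with dense union. Let $\mathcal E_j$ and $\langle\cdot\rangle_{j,\beta}$ be the excess cost and the Gibbs average for $H=\hat J_N$ on $\mathcal U_j$. Almost surely on $\{A_N\succ0\}$, all minimizers of $\hat J_N$ have the same values of $Y$ and $\Psi$, and*

$$\lim_{j\to\infty}\lim_{\beta\to\infty}\langle\mathcal E_j\rangle_{j,\beta}=\mathcal E(\hat u_N).$$

*Proof.* Fix the samples. Up to a term independent of $u$, we have $\hat J_N(u)=q(u)-x^TA_NY(u)$, where $q$ does not depend on $x$. For each minimizer $u$, the vector $A_NY(u)$ is a subgradient of the finite convex function $x\mapsto\sup_v\{x^TA_NY(v)-q(v)\}$. This function is differentiable almost everywhere. At such points $Y(u)$ is determined, and then so is $\Psi(u)$.

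As $\beta\to\infty$, the Gibbs measure concentrates on the minimizers in $\mathcal U_j$. These form a minimizing sequence for $\hat J_N$ on $\mathcal U$, so they are bounded and their cluster points are minimizers. Finally, $\min_{\mathcal U_j}J\to\min_{\mathcal U}J$. ∎

Restricting to $\mathcal U_j$ preserves $V$, $R$ and $D$, and does not increase $\omega$. By Fatou's lemma, an expectation bound for $\mathcal E(\hat u_N)$ thus follows from the same bound for $\langle\mathcal E\rangle$ on finite sets as $\beta\to\infty$.

We will use one result on random matrices, due to Oliveira [5, Theorem 3.1]. Under the moment condition on $B$ in (5), for every $\eta\in(0,1)$,

$$\mathbb P\Big[A_N\succeq\Big(1-C\sqrt{K(m+2\log(2/\eta))/N}\Big)I\Big]\ge1-\eta. \tag{8}$$

**Theorem 5 (Non-asymptotic error for every forward map).** *Assume (5) and $N\ge CKm$. The event $\Omega_N=\{A_N\succeq I/2\}$ has probability at least $1-2e^{-cN/K}$. For both $u_N=\hat u_N$ and $u_N=\tilde u_N$,*

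$$\mathbb E\big[1_{\Omega_N}\mathcal E(u_N)\big]\le\frac{CKR^2D}N, \tag{9}$$

*and, for every $t>0$,*

$$\mathbb P[\Delta_N>t]\le\frac{C\sqrt K\,RD}{t\sqrt N}+2e^{-cN/K}. \tag{10}$$

*Proof.* Let $\Omega^-=\{\frac1N\sum_{i=2}^N(B^i)^TB^i\succeq I/2\}\subset\Omega_N$. Applying (8) to $N-1$ samples gives $\mathbb P[\Omega^-]\ge1-2e^{-cN/K}$. Introduce one more independent sample, with index $0$.

*Step 1: moments of the residual.* Let $H=\sum_{i=0}^Np_i\ell^i+\Psi$ with deterministic $p_i\in[0,1/N]$, and let $A$ be the associated matrix. If $A\succeq I/2$, then for every $u$,

$$|r(u)|^2\le2\sum_ip_i|B^ir(u)|^2\le8H(u)+4\sum_ip_i|B^i\zeta^i|^2\le8(H(u)-\min H)+8Z, \tag{11}$$

where $Z=\Psi(u_\circ)+\frac1N\sum_{i=0}^N\big(\ell^i(u_\circ)+|B^i\zeta^i|^2\big)$.

Given $x$, the summands of $Z$ are i.i.d. Their mean is $\lesssim|r(u_\circ)|^2+\tau^2$ and their second moment is $\lesssim K(|r(u_\circ)|^4+\tau^4)$. Since $N\ge K$, we get $\mathbb EZ^2\lesssim R^4$. For finite $\mathcal U$ and all large $\beta$, (6) now yields, uniformly in the weights,

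$$\mathbb E\big[1_{\{A\succeq I/2\}}\langle|r|^4\rangle\big]\lesssim R^4. \tag{12}$$

In Steps 2 and 3, $\mathcal U$ is finite and $\beta$ is large.

*Step 2: exchanging one sample.* For $s\in[0,1]$, let

$$H_s=\hat J_N+\frac sN(\ell^0-\ell^1),\qquad \varphi(s)=\mathbb E\big[1_{\Omega^-}\langle\ell^0-\ell^1\rangle_s\big],$$

where the subscript $s$ refers to the Gibbs average for $H_s$. Differentiation gives $\varphi'(s)=-\frac\beta N\mathbb E[1_{\Omega^-}\operatorname{Var}_s(\ell^0-\ell^1)]$. Swapping samples $0$ and $1$ turns $H_s$ into $H_{1-s}$, so $\varphi(1)=-\varphi(0)$. We use this symmetry again, together with $\operatorname{Var}(\ell^0-\ell^1)\le2\operatorname{Var}\ell^0+2\operatorname{Var}\ell^1$, to obtain

$$\varphi(0)=-\frac12\int_0^1\varphi'(s)\,ds\le\frac2N\int_0^1\beta\,\mathbb E\big[1_{\Omega^-}\operatorname{Var}_s\ell^0\big]\,ds. \tag{13}$$

Write $B=B^0$ and $w=B(r+\zeta^0)$, so that $\ell^0=|w|^2/2$. Let $A$ be the matrix of $H_s$. On $\Omega^-$ we have $\operatorname{tr}Q\le2\|B\|_F^2$, and Proposition 3 gives

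$$\beta\,\mathbb E_g\operatorname{Var}_s\ell^0\le\mathbb E_g\Big[6\|B\|_F^2\langle|w|^2\rangle_s+\rho^{-1}|BA^{-1}g|\,\langle|w|^3\rangle_s\Big]. \tag{14}$$

We now delete sample $0$ from the cost. Let $A'$ and $\langle\cdot\rangle'$ belong to $H_s-\frac sN\ell^0$, and note that $A'\succeq I/2$ on $\Omega^-$. The density of $\langle\cdot\rangle_s$ with respect to $\langle\cdot\rangle'$ is a nonincreasing function of $|w|$. By Chebyshev's association inequality, $\langle|w|^j\rangle_s\le\langle|w|^j\rangle'$ for $j=2,3$. Moreover,

$$BA^{-1}=\Big(I+\frac sNBA'^{-1}B^T\Big)^{-1}BA'^{-1},$$

so $|BA^{-1}g|\le|BA'^{-1}g|$. Thus (14) remains true with the primed objects on its right side.

The pair $(B,\zeta^0)$ is independent of $g$, $\Omega^-$, $A'$ and the primed Gibbs weights. For fixed $u$, taking moments in this pair only, (5) gives on $\Omega^-$

$$\mathbb E|w|^4\le K(|r|+\tau)^4,\qquad \mathbb E\|B\|_F^4\le Km^2,\qquad \mathbb E|BA'^{-1}g|^4\le16K|g|^4 .$$

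By Hölder's inequality and then (12),

$$\begin{aligned}\beta\,\mathbb E\big[1_{\Omega^-}\operatorname{Var}_s\ell^0\big]&\le K\,\mathbb E\Big[1_{\Omega^-}\big\langle6m(|r|+\tau)^2+2\rho^{-1}|g|(|r|+\tau)^3\big\rangle'\Big]\\&\lesssim K\big(mR^2+\sqrt m\,R^3/\rho\big)\lesssim KR^2D .\end{aligned}$$

It follows from (13) that $\varphi(0)\lesssim KR^2D/N$.

*Step 3: the excess cost of $\hat u_N$.* Let $\ell_N=\frac1N\sum_{i=1}^N\ell^i$. Its mean over the samples is $\bar\ell=\frac12|r|^2+\frac12\mathbb E|\zeta|^2$. We have

$$\mathcal E(u)=(\bar\ell-\ell_N)(u)+\big(\hat J_N(u)-\hat J_N(u^{\rm MAP})\big)+(\ell_N-\bar\ell)(u^{\rm MAP}).$$

Apply $\mathbb E[1_{\Omega_N}\langle\cdot\rangle_0]$ to the three terms. By exchangeability, Cauchy–Schwarz and (12), the first gives

$$\mathbb E\big[1_{\Omega_N}\langle\ell^0-\ell^1\rangle_0\big]\le\varphi(0)+\mathbb E\big[1_{\Omega_N\setminus\Omega^-}\langle\bar\ell\rangle_0\big]\le\varphi(0)+CR^2e^{-cN/K}.$$

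The second contributes at most $\sqrt{\#\mathcal U}/\beta$ by (6). The third has mean zero without the indicator, because $u^{\rm MAP}$ depends only on $x$. Since $\ell_N\ge0$, it contributes at most $\mathbb P[\Omega_N^c]\,\mathbb E\bar\ell(u^{\rm MAP})\lesssim R^2e^{-cN/K}$.

Now $e^{-cN/K}\lesssim K/N$. Letting $\beta\to\infty$ and applying Proposition 4 proves (9) for $\hat u_N$ and arbitrary $\mathcal U$.

*Step 4: the excess cost of $\tilde u_N$.* Let $r_N(z)$ be the residual at the SAA minimizer with data $z$ and $\zeta=0$. On $\Omega_N$ it is unique for almost every $z$. The point $\tilde u_N$ is such a minimizer for $z=x+\bar\zeta$. Since $J(u;x)-J(u;x+\bar\zeta)-\bar\zeta^TY(u)$ is independent of $u$,

$$\mathcal E(\tilde u_N)\le\Big(J(\tilde u_N;x+\bar\zeta)-\min J(\cdot\,;x+\bar\zeta)\Big)+\bar\zeta^T\big(\bar\zeta+r(u^{\rm MAP})-r_N(x+\bar\zeta)\big).$$

Multiply by $1_{\Omega_N}$ and take expectations. The vector $\bar\zeta$ is centered and independent of $(x,A_N)$, and $\mathbb E|\bar\zeta|^4\le3\tau^4/N^2$.

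For the first bracket, condition on $\bar\zeta$ and apply Step 3 with center $x_0+\bar\zeta$ and $\zeta=0$. The corresponding value of $R$ is at most $R+|\bar\zeta|$, so this bracket contributes $\lesssim KR^2D/N$. The next two terms contribute at most $\tau^2/N$ and $0$.

For the last term, put $\theta(v)=\mathbb E[1_{\Omega_N}r_N(x+v)]$. Differentiating the Gaussian density and using (11) at the minimizer gives

$$\|\nabla\theta(v)\|=\rho^{-1}\big\|\mathbb E[1_{\Omega_N}r_N(x+v)g^T]\big\|\le\rho^{-1}\big(\mathbb E[1_{\Omega_N}|r_N(x+v)|^2]\big)^{1/2}\lesssim\frac{R+|v|}\rho .$$

Hence $|\mathbb E\,\bar\zeta^T\theta(\bar\zeta)|=|\mathbb E\,\bar\zeta^T(\theta(\bar\zeta)-\theta(0))|\lesssim R^3/(\rho N)\le R^2D/N$. This proves (9) for $\tilde u_N$.

*Step 5: the error in the solution.* If $x\in\mathcal X_s$ and $\Delta_N>t$, then $\mathcal E(u_N)>st^2/2$. By Proposition 2, (9) and Markov's inequality,

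$$\mathbb P[\Delta_N>t]\le\mathbb P[\Omega_N^c]+CsD+\frac{CKR^2D}{Nst^2}.$$

The choice $s=R\sqrt{K/N}/t$ gives (10). ∎

It is useful to compare this with a direct perturbation argument. If $x\in\mathcal X_s$ and $A_N\succeq(1-s/2)I$, then (4) gives $\Delta_N\le4|z_N|/s$. By Proposition 2, a Lipschitz-type estimate like the one assumed in [1] therefore holds for almost every fixed $x$, and any tail bound for $z_N$ can be inserted into it. Under (5) we have $\mathbb E|z_N|^2\lesssim KmR^2/N$.

Suppose $K\asymp1$ and $R^2\asymp D\asymp m$. For linear $F$ on $\mathbb R^n$ we can take $s=1$, which gives an error of order $m/\sqrt N$. For general $F$, Proposition 2 supplies $s\asymp1/m$, so the direct argument gives $m^2/\sqrt N$ and needs $N\gtrsim m^3$. The exchange argument improves these to $m^{3/2}/\sqrt N$ and $N\gtrsim m$.

## 3 Consequences for randomized inverse methods

### 3.1 Randomizing the misfit and the prior

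The following corollary covers the randomized misfit approach, the randomized prior, and the method called ALL in [1].

**Corollary 6 (Universal bounds).** *Assume model (2), and let $m=k+n$ and $N\ge Cm$. Suppose that $\Sigma^{1/2}\varepsilon$, $\Gamma^{1/2}\lambda$, $\Sigma^{-1/2}\sigma$ and $\Gamma^{-1/2}\delta$ have independent centered entries with variance one and fourth moment at most three. Any of these randomizations may be switched off. Then, for every continuous $F$, every $u^\dagger\in\mathcal U$ and $0<t\le m^{3/2}$,*

$$\mathbb E\big[1_{\Omega_N}\mathcal E(u_N)\big]\le\frac{Cm^2}N,\qquad\mathbb P\big[\|u_N-u^{\rm MAP}\|_{\Gamma^{-1}}>t\big]\le\frac{Cm^{3/2}}{t\sqrt N}.$$

*Proof.* Use the full form. Each block of $B$ satisfies (5) with $K=3$, and so does $B$ by Minkowski's inequality. Also $V=0$, $\rho=1$ and $\tau^2\le\sqrt3\,m$, so $R^2\asymp D\asymp m$. Apply Theorem 5 and use $e^{-cN}\lesssim N^{-1/2}$. ∎

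### 3.2 Randomized misfit approach and effective dimension

Sketching the misfit reduces the size of the problem only when $N<k$. For Gaussian sketches we can include this range and replace $D$ by

$$D_*=1+\omega^2+V .$$

To interpret $D_*$, take the misfit form with $F(u)=\mathcal Au$ on $\mathbb R^n$. Let $s_j$ be the singular values of $\Sigma^{-1/2}\mathcal A\Gamma^{1/2}$, and let $d_{\rm eff}=\sum_js_j^2/(1+s_j^2)$ be the usual effective dimension. The vectors $(y(u),\Gamma^{-1/2}(u-u_0))$ have length $a(u)$. They lie in the span of the graph of this matrix and one further vector. Projecting $(g,0)$ onto that span gives $\omega^2\le d_{\rm eff}+1$. If $x_0=Y(u^\dagger)$ with $u^\dagger$ drawn from the prior, then also $\mathbb EV=d_{\rm eff}/2$.

For a nonlinear example, suppose $F$ has $p$ affine pieces, each of effective dimension at most $d_{\rm eff}$. Gaussian concentration then gives $\omega^2\lesssim d_{\rm eff}+\log(2p)$.

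We use three standard facts about a $p\times q$ standard Gaussian matrix $G$.

* **(G1)** For any subset $\mathcal T$ of the unit ball, with probability at least $1-2e^{-s^2}$, we have $\sup_{v\in\mathcal T}\big||Gv|-\sqrt p\,|v|\big|\le C\big(\mathbb E\sup_{v\in\mathcal T}|g^Tv|+s\big)$ [18].
* **(G2)** For $p\ge q$, each of the bounds $s_{\max}(G)\le\sqrt p+\sqrt q+s$ and $s_{\min}(G)\ge\sqrt p-\sqrt q-s$ fails with probability at most $e^{-s^2/2}$ [19, Theorem II.13].
* **(G3)** For $p\ge q+4$ and $s\ge1$, we have $\mathbb P[s_{\min}(G)^{-1}\ge3s\sqrt p/(p-q+1)]\le s^{-(p-q+1)}$ [20, Proposition 10.4].

**Theorem 7 (Gaussian sketching of a nonlinear misfit).** *In the misfit form, let $x=x_0+g$, $\sigma=0$ and $\varepsilon\sim\mathcal N(0,\Sigma^{-1})$. If $N\ge C(1+\omega^2)$, there is an event $\Omega$, depending only on the sketch, such that $\mathbb P[\Omega]\ge1-2e^{-cN}$ and*

$$\mathbb E\big[1_\Omega\,\mathcal E(u_N)\big]\le\frac{C(k+V)D_*}N,\qquad\mathbb P[\Delta_N>t]\le\frac{CD_*\sqrt{k+V}}{t\sqrt N}+2e^{-cN}\quad(t>0).$$

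*Proof.* Since $D_0\lesssim D_*$, the second bound follows from the first as in Step 5 above. Write $A=A_N=G^TG/N$, where $G$ is $N\times k$ and standard Gaussian. We begin with two estimates.

First, for any fixed matrix $M$,

$$\big\|[Mg]\big\|_{L^4}\lesssim\|M\|\,\omega. \tag{15}$$

Indeed, if $\|M\|\le1$, then $g$ is distributed as $Mg$ plus an independent centered Gaussian vector. Now apply Jensen's inequality and the equivalence of Gaussian moments of a seminorm.

Second, suppose that $\Lambda\ge1$ satisfies $a^2/\Lambda\le y^TAy+2\Psi\le\Lambda a^2$ on $\mathcal U$. Up to a constant, $J_N=\frac12y^TAy+\Psi-g^TAy$. Comparing $u_N$ with $u_\circ$ gives $a(u_N)^2/(2\Lambda)\le\Lambda V+[Ag]\big(a(u_N)+\sqrt{2V}\big)$, and so

$$a(u_N)\lesssim\Lambda\big(\sqrt V+[Ag]\big). \tag{16}$$

Let $C_1$ be a large absolute constant.

*Case $N\le C_1k$.* Let $\Omega$ be the event that $|y^T(A-I)y|\le a^2/2$ on $\mathcal U$. It has the required probability by (G1), applied to the vectors $y(u)/a(u)$. On $\Omega$, (16) holds with $\Lambda=2$.

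By rotation invariance, conditionally on $g$, the vector $Ag$ has the law of $N^{-1}\big(|\gamma|^2g+|\gamma||g|\,\Pi\bar g\big)$. Here $\gamma\in\mathbb R^N$ and $\bar g\in\mathbb R^k$ are independent standard Gaussian vectors, and $\Pi$ projects onto $g^\perp$. By (15), $\mathbb E([Ag]^2)\lesssim\omega^2(1+k/N)$.

Since $J=\frac12|g|^2+\frac12a^2-g^Ty$, we have $\mathcal E(u)\le\frac12(a(u)+[g])^2$. Therefore

$$\mathbb E\big[1_\Omega\,\mathcal E(u_N)\big]\lesssim V+\omega^2(1+k/N)\lesssim kD_*/N .$$

*Case $N>C_1k$.* Let $\Omega$ be the whole space and put $\Lambda=\max\{\|A\|,\|A^{-1}\|\}$. By (G2) and (G3), $\mathbb E\Lambda^8\lesssim1$. By Proposition 4 we may take $\mathcal U$ finite and use the Gibbs average for $J_N$. As in Step 3 above,

$$\mathbb E\langle\mathcal E\rangle\le\mathbb E\langle J-J_N\rangle+\sqrt{\#\mathcal U}/\beta .$$

We have $\nabla_GJ_N=Grr^T/N$. Integration by parts in $G$ gives $\mathbb E\langle|Gr|^2\rangle=N\,\mathbb E\langle|r|^2\rangle-\frac\beta N\mathbb E\operatorname{Var}(Grr^T)$. Proposition 3, applied conditionally on $G$ with $B=I$ and $\zeta=0$, then yields

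$$\mathbb E\langle J-J_N\rangle=\frac\beta{2N^2}\mathbb E\operatorname{Var}(Grr^T)\le\frac2N\mathbb E\big[\Lambda\beta\mathcal V(r)\big]=\frac2N\mathbb E\big[\Lambda\langle f\rangle\big].$$

Using $r=g-y$, the function $f$ can be written as

$$f=|r|^2S+2r^TA^{-1}r+|r|^2\,y^TA^{-1}g,\qquad S=\operatorname{tr}A^{-1}-g^TA^{-1}g .$$

As $\beta\to\infty$, dominated convergence replaces $\langle f\rangle$ by $f(u_N)$.

Condition on $G$ and evaluate all functions at $u_N$. By (15) and (16), $\|a\|_{L^4}\lesssim\Lambda^2\sqrt{D_*}$. Since $\big||r|^2-|g|^2\big|\le2[g]a+a^2$,

$$\big\||r|^2-k\big\|_{L^2}\lesssim\sqrt k+\Lambda^4D_* .$$

Also $\mathbb E_gS=0$ and $\|S\|_{L^2}\le\Lambda\sqrt{2k}$. The three terms of $f$ therefore satisfy

$$\begin{aligned}\mathbb E_g\,|r|^2S&=\mathbb E_g\,(|r|^2-k)S\lesssim\Lambda^5kD_*,\\ \mathbb E_g\,r^TA^{-1}r&\lesssim\Lambda^5(k+D_*),\\ \mathbb E_g\,|r|^2y^TA^{-1}g&\le\big\||r|^2\big\|_{L^2}\|a\|_{L^4}\big\|[A^{-1}g]\big\|_{L^4}\lesssim\Lambda^7(k+D_*)D_* .\end{aligned}$$

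Multiply by $\Lambda$, average over $G$, and use $k+D_*\lesssim k+V$. ∎

## 4 Sharpness of the bounds

For the lower bound we use a forward map that confines the parameter to the neighborhood of a discrete net. In high dimension, much of each Voronoi cell lies near its boundary. A small sampling error can then move the solution to another point of the net.

**Theorem 8 (Lower bounds).** *Let $k\ge18n$, $N\ge Ck$, $\mathcal U=\mathbb R^n$, $\Sigma=I$ and $\Gamma=I$. Let $\varepsilon$ be standard Gaussian, let $\lambda$ be standard Gaussian or switched off, and let $\sigma,\delta$ be as in Section 2. Let $d$ follow (2), and let $u_0$ either follow (2) or equal $u^\dagger$. For either choice of $u_N$, the following hold.*

*(i) For each $0<t\le\sqrt n/100$, there are a $C^\infty$ map $F$ and a point $u^\dagger$ such that*

$$\mathbb P\big[|u_N-u^{\rm MAP}|>t\big]\ge c\min\Big\{1,\frac{n\sqrt k}{t\sqrt N}\Big\}.$$

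*(ii) There is a linear map $F$ for which $\mathbb E[1_{\Omega_N}\mathcal E(u_N)]\ge c\,nk/N$.*

*In both cases, the range of $F$ lies in a subspace of dimension $n+1$, and $|F(u)-F(v)|\ge|u-v|$.*

*Proof.* Use the full form. Split $\mathbb R^k=\mathbb R^n\times\mathbb R^{k'}\times\mathbb R$, where $k'=k-n-1\ge\max\{16n,k/2\}$. Write the errors in $(d,u_0)$ as $g=(g_1,g_2,g_3,g_4)$, with $g_4=0$ if $u_0=u^\dagger$. Let $\mathcal Z\ni0$ be a maximal $2t$-separated subset of $\mathbb R^n$. Every point of $\mathbb R^n$ is within $2t$ of $\mathcal Z$.

*Step 1: a limiting problem.* Take $x=g$ and replace the range of $Y$ by

$$\mathcal M=\{(v,0,s,v):v\in\mathcal Z,\ s\in\mathbb R\}.$$

Let $v^*$ and $v_N$ be the $v$-components of the exact and sampled minimizers. The point $v^*$ is the element of $\mathcal Z$ nearest to $(g_1+g_4)/2$.

Let $[G_1,G_2,G_3]$ be the matrix with rows $(\varepsilon^i)^T$. Let $\Pi$ project onto the orthogonal complement of the column $G_3$, and let $L$ be the prior block of $A_N$. Eliminating $s$ shows that $v_N$ minimizes

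$$\tfrac12v^TMv-v^T(z+Wg_2) \tag{17}$$

over $\mathcal Z$, where

$$S=G_1^T\Pi G_1/N,\qquad M=S+L,\qquad W=G_1^T\Pi G_2/N,\qquad z=Sg_1+Lg_4+b,$$

and $b$ depends only on the samples. Since $g_1$ has a density, $v^*$ and $v_N$ are almost surely unique.

Put $\eta^2=k'/(32N)$. Let $\mathcal H$ be the event that $I/2\preceq A_N\preceq2I$ and $WW^T\succeq\eta^2I$. The first condition implies $I/2\preceq S\preceq2I$, because $S$ is a Schur complement of a principal submatrix of $A_N$. It also implies $I\preceq M\preceq4I$.

Given $G_1$ and $G_3$, we have $W=(S/N)^{1/2}G'$, where $G'$ is $n\times k'$ and standard Gaussian. By (G2), $s_{\min}(G')\ge\sqrt{k'}/4$ with probability at least $1-e^{-2}$. Applying (G2) also to $A_N$ gives $\mathbb P[\mathcal H]\ge1/2$. In Steps 2 and 3 we fix samples in $\mathcal H$.

*Step 2: the mass near cell boundaries.* Let $\mathcal C_v$ be the set of $p\in\mathbb R^n$ for which $v$ minimizes $\frac12v^TMv-v^Tp$ over $\mathcal Z$. These cells are closed and convex, cover $\mathbb R^n$, and have disjoint interiors. For $p\in\mathcal C_v$ we have $\|v-M^{-1}p\|_M\le4t$, and hence $|p-Mv|\le8t$.

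Call $p$ *deep* if the closed ball of radius $\eta$ about $p$ lies in the interior of a cell. Let $\mathcal D$ be the set of deep points, and put $\theta=\min\{1/n,\eta/(8t)\}$. On $\mathcal D\cap\mathcal C_v$ define $T(p)=p+\theta(p-Mv)$. This map moves points by at most $8t\theta\le\eta$, so it keeps them in the interior of their cell. It is therefore injective on $\mathcal D$, with Jacobian $(1+\theta)^n$.

Let $\pi$ be the density of $\mathcal N(\mu,I/4)$, for any $\mu$. Then $\pi(T(p))/\pi(p)\ge1-32t\theta|p-\mu|-128t^2\theta^2$. Integrating over $\mathcal D$ gives

$$\int_{\mathcal D}\pi\le(1+\theta)^{-n}+16t\theta\sqrt n+128t^2\theta^2\le1-\frac{n\theta}4 .$$

The last step uses $(1+\theta)^{-n}\le1-n\theta/2$ and $t\le\sqrt n/100$. The vector $z$ is Gaussian with covariance at least $S^2\succeq I/4$, so its law is a mixture of such densities. Thus $\mathbb P[z\notin\mathcal D]\ge n\theta/4$.

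*Step 3: crossing a boundary.* Condition also on $g_1$ and $g_4$, which fixes $z$ and $v^*$. If $z$ is not deep, some point within $\eta$ of $z$ lies outside the interior of $\mathcal C_{v^*}$. By convexity, there is a unit vector $\nu$ with $\nu^T(p-z)\le\eta$ for all $p\in\mathcal C_{v^*}$.

The variable $\nu^TWg_2$ is centered Gaussian with variance at least $\eta^2$. It exceeds $\eta$ with probability at least $0.15$, and in that case $v_N\ne v^*$ by (17). Removing all conditioning, we obtain

$$\mathbb P[v_N\ne v^*]\ge c\,n\theta\ge c\min\Big\{1,\frac{n\sqrt k}{t\sqrt N}\Big\}. \tag{18}$$

*Step 4: smooth forward maps.* Choose a $C^\infty$ function $\psi\ge0$ with zero set $\mathcal Z$, and put

$$F_j(u)=(u,\,0,\,j^2\psi(u)-j),\qquad Y_j(u)=(F_j(u),u).$$

If $Y_j(u_j)$ is bounded, then $\psi(u_j)\to0$, so all its cluster points lie in $\mathcal M$. Conversely, let $v\in\mathcal Z$ and $s\in\mathbb R$. For large $j$, the intermediate value theorem gives points $u_j\to v$ with $\psi(u_j)=(s+j)/j^2$. Hence every point of $\mathcal M$ is a limit of points $Y_j(u_j)$.

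In particular, we can choose $u_j^\dagger$ with $Y_j(u_j^\dagger)\to0$. Use the data $x_j=Y_j(u^\dagger_j)+g$ and the same samples for every $j$. As functions of $Y$, the exact and sampled costs are almost surely positive definite quadratics whose coefficients converge to those of Step 1. Their minimizers over the range of $Y_j$ are therefore bounded and cluster only at minimizers over $\mathcal M$.

Thus $u^{\rm MAP}\to v^*$ and $u_N\to v_N$ almost surely as $j\to\infty$. Distinct points of $\mathcal Z$ are at least $2t$ apart. Fatou's lemma and (18) prove (i) with $F=F_j$ for large $j$.

*Step 5: the linear example.* Take $F(u)=(u,0,0)$ and $u^\dagger=0$. Repeat Step 1 with $\Pi=I$, with $\mathbb R^n$ in place of $\mathcal Z$, and with the contribution of $g_3$ included in $z$. Then $u_N=M^{-1}(z+Wg_2)$, and neither $z$ nor $u^{\rm MAP}$ depends on $g_2$. Here $\mathcal E(u)=|u-u^{\rm MAP}|^2$. On $\mathcal H\subset\Omega_N$, the conditional mean of $\mathcal E(u_N)$ is therefore at least $\|M^{-1}W\|_F^2\ge n\eta^2/16$. This proves (ii). ∎

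With $k=18n$, Theorem 8 matches both bounds of Corollary 6 and proves (3). In particular, the tail $1/t$ cannot be improved uniformly in $F$, even for Gaussian samples. With $u_0=u^\dagger$, the same examples have $V=0$ and $\omega^2\le n+1$ in the misfit form. They therefore also match both bounds of Theorem 7 for all $k\ge18n$, $N\ge Ck$ and $t\le\sqrt n/100$.

## 5 Conclusions

The sample average solutions of [1] converge for every continuous forward map. Once the noise in the data is taken into account, they also satisfy finite-sample bounds that need no convexity, smoothness or well-posedness, and only fourth moments of the samples. In the worst case, nonlinearity leaves the order of the excess cost unchanged and raises the error in the MAP point from $m/\sqrt N$ to $m^{3/2}/\sqrt N$. For Gaussian sketching of the misfit, the dependence on an effective dimension known for ridge regression extends to nonlinear maps.

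These results concern global minimizers and do not address the cost of computing them. They also do not cover methods that average separately computed minimizers, such as the randomized MAP approach. We leave open whether Theorem 7 holds for non-Gaussian sketches under a fourth moment condition.
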